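# GLOBAL CONVERGENCE OF A RANDOMISED SCHWARZIAN DOUGLAS-RACHFORD ALGORITHM FOR GENERIC ALGEBRAIC PLANE CURVES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schwarzian reflection in an algebraic curve is multivalued. We study the Douglas-Rachford algorithm for two real algebraic plane curves when the order of the reflections and their values are drawn at random with explicit weights. For an open set of full measure of pairs of curves of any given degrees we prove that, if the curves meet, the iterates converge almost surely from every starting point to a real intersection point. The convergence is linear in mean, with constants that are not explicit. No damping, line search or restart is used. The main step is to show that, under a condition at infinity, a non-empty closed set invariant under the set-valued operator either contains every intersection point or is compact of capacity zero.

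2020 *Mathematics Subject Classification.* 47J25, 65H10, 37F05.

*Key words and phrases.* Douglas-Rachford algorithm, Schwarzian reflection, algebraic curve, global convergence, holomorphic correspondence.

## 1. Introduction

The Douglas-Rachford algorithm [9, 16] seeks a point common to two closed sets by reflecting in one, reflecting in the other, and averaging the outcome with the current point. For intersecting convex sets nonexpansiveness makes the starting point immaterial. Much of the work on other sets, surveyed in [14], is driven by one question:

> *For which non-convex feasibility problems can the algorithm be relied on to reach a solution from an arbitrary starting point?*

Plane curves have been a principal testing ground. Following Borwein and Sims [4], Benoist [2] proved global convergence for a sphere and a secant line, away from a hyperplane of symmetry. Dao and Tam [7] extended his Lyapunov method to a hyperplane and the graphs of certain functions. Already for an ellipse and a line, however, attracting periodic points appear [3].

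Lindstrom, Sims and Skerritt [15] proposed using Schwarzian reflections in place of Euclidean ones. They proved local linear convergence at a *simple* intersection point, that is, one where the gradients of the defining functions are linearly independent. Their experiments suggested that the new scheme is the more robust, although the periodic points of the ellipse and line persisted.

Those experiments used one branch of each Schwarz function. We show that for generic algebraic curves every such trap disappears once all branches, and both orders of reflection, are admitted.

Let $f$ and $g$ be real polynomials in $(x,y)$ of degrees $m,n\ge1$, and let $X$ be the set of their common zeros in $\mathbb R^2=\mathbb C$. We work in coordinates in which $x^2+y^2$ divides neither leading form. Put
$$F(z,w)=f\Big(\frac{z+w}2,\frac{z-w}{2i}\Big),\qquad G(z,w)=g\Big(\frac{z+w}2,\frac{z-w}{2i}\Big).$$
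The leading forms of $F$ and $G$ are then non-zero multiples of $\prod_i(w-\alpha_iz)$ and $\prod_j(w-\beta_jz)$, with all $\alpha_i,\beta_j\neq0$.

We call $z'$ a *mirror image* of $z$ in the curve $f=0$ if $F(z,\overline{z'})=0$. Counted with multiplicity there are $m$ mirror images, the values of the Schwarzian reflection. Since $\overline{F(z,w)}=F(\bar w,\bar z)$, the relation is symmetric in $z$ and $z'$. A point is its own mirror image exactly when it lies on the curve.

**Example 1.1.** The mirror image in a line is the Euclidean reflection. In the ellipse $x^2/2+y^2=1$ the mirror images of $z$ are
$$3\bar z\pm2\sqrt2\,\sqrt{\bar z^2-1}.$$
They coincide at the foci $z=\pm1$.

A *route* from $z$ consists of an ordering of the two curves, a mirror image $z'$ of $z$ in the first, and a mirror image $z''$ of $z'$ in the second. With multiplicity there are $N=2mn$ routes. The set-valued Douglas-Rachford operator is
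$$T(z)=\Big\{\tfrac12(z+z''):\ (z,z',z'')\text{ is a route from }z\Big\}.\tag{1.1}$$
A *chain* is a finite or infinite sequence with $z_{k+1}\in T(z_k)$. A set $K$ is *invariant* if $T(K)\subset K$.

The randomised algorithm is as follows. If $z_k\in X$, stay there. Otherwise choose a route from $z=z_k$ with probability proportional to
$$\frac1{|z''-z|^2+\min\{1,|z'-z|^2\}}\tag{1.2}$$
and put
$$z_{k+1}=\tfrac12(z_k+z'').\tag{1.3}$$
The denominator in (1.2) can vanish only for $z\in X$. Our main result is the following.

**Theorem 1.2.** *Fix $m,n\geq1$. In the space of pairs of real polynomials of degrees $m$ and $n$ there is an open set $\mathcal U$, with complement of Lebesgue measure zero, having the following property. If $(f,g)\in\mathcal U$ and $X\ne\emptyset$, then from every $z_0\in\mathbb C$ the iterates (1.3) converge almost surely to a point $z_\infty\in X$. Moreover there are $C>0$ and $\rho<1$, depending only on $f$ and $g$, such that*
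$$\mathbb E\,|z_k-z_\infty|\le C\rho^k\operatorname{dist}(z_0,X)\qquad(k\ge0).\tag{1.4}$$

Behind this lies a deterministic statement. Let $\mu_1,\dots,\mu_N$ list the numbers $\alpha_i/\beta_j$ and $\beta_j/\alpha_i$, and put $\kappa_j=(1+\mu_j)/2$. We say the curves are *in general position at infinity* if no $\kappa_j$ has modulus $0$ or $1$, and some $\kappa_j$ has an argument that is not a rational multiple of $\pi$. This condition involves only the leading forms. Recall that *polar* sets, those of logarithmic capacity zero, have Hausdorff dimension zero.

**Theorem 1.3.** *Suppose the curves are in general position at infinity.*

(a) *Every non-empty closed invariant set either contains $X$ or is compact and polar.*

(b) *There is a polar set $E$ such that, for every $z_0\notin E$ and every $p\in X$, some chain starting at $z_0$ converges to $p$.*

Here $p$ may be a point of tangency or a singular point of either curve.

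A prescribed pair of curves need not lie in $\mathcal U$. If it is transversal, a linear change of coordinates and an arbitrarily small perturbation of the factor $\frac12$ suffice.

**Theorem 1.4.** *Suppose the leading forms of $f$ and $g$ are coprime, all common complex zeros of $f$ and $g$ are simple, and $X\neq\emptyset$. Replace (1.3) by*
$$z_{k+1}=z_k+\lambda_k(z''-z_k),\tag{1.5}$$
*where the $\lambda_k$ are drawn independently from a law whose support is a compact subset of $(0,1)$ containing an interval about $\frac12$. Then, after almost every linear change of coordinates, the conclusions of Theorem 1.2 hold.*

## 2. Invariant sets of the Douglas-Rachford operator

We first describe $T$ by one polynomial. A route through $f$ and then $g$ leads from $z$ to $u$ exactly when $F(z,w)=G(u,w)=0$ for some $w$. The resultant
$$Q(z,u)=\operatorname{Res}_w\big(F(z,w),G(u,w)\big)$$
has total degree $mn$, and its leading form is a multiple of $\prod_{i,j}(\alpha_iz-\beta_ju)$. The other order is described by $Q(u,z)$. Let $\Pi(z,c)$ be the constant multiple of
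$$Q(z,2c-z)\,Q(2c-z,z)$$
with leading form $\prod_j(c-\kappa_jz)$. Then $c\in T(z)$ if and only if $\Pi(z,c)=0$.

For the rest of this section we assume general position at infinity. We may write
$$\Pi(z,c)=\prod_{j=1}^N\big(c-\tau_j(z)\big)=\prod_{j=1}^N(-\kappa_j)\big(z-\sigma_j(c)\big).\tag{2.1}$$
The *successors* $\tau_j(z)$ and *predecessors* $\sigma_j(c)$ vary continuously as unordered lists, and are locally holomorphic off a finite set. Suitably numbered, they satisfy $\tau_j(z)/z\to\kappa_j$ and $\sigma_j(c)/c\to1/\kappa_j$ at infinity.

We record four further facts.

- Since $\Pi(2c-z,c)=\Pi(z,c)$, the list of predecessors of $c$ is symmetric about $c$.
- The set $\operatorname{Fix}T=\{z:\Pi(z,z)=0\}$ contains $X$. It is finite because no $\kappa_j$ equals $1$.
- The lists $(\alpha_i)$ and $(\beta_j)$ are preserved by $t\mapsto1/\bar t$. Hence the list $(\mu_j)$ is preserved by both inversion and conjugation.
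- By continuity, the closure of an invariant set is invariant.

Now let $K$ be non-empty, closed and invariant, and put $\Omega=\mathbb C\setminus K$. All predecessors of a point of $\Omega$ lie in $\Omega$. Theorem 1.3(a) will follow once we show:

(i) no bounded component of $\Omega$ meets $\operatorname{Fix}T$;

(ii) if $K$ is compact and not polar, the unbounded component of $\Omega$ does not meet $\operatorname{Fix}T$;

(iii) if $K$ is unbounded, $\Omega$ has no unbounded component.

*Proof of (i).* Suppose a bounded component $H$ contains a point $p\in\operatorname{Fix}T$. For $c\in H$, let $B(c)$ be the list, with multiplicity, of those predecessors $z$ of $c$ for which both $z$ and $2c-z$ lie in $H$. Predecessors vary continuously and never meet $\partial H\subset K$, so the length $l$ of this list is constant on $H$. It is positive since $p\in B(p)$. The list is symmetric about $c$, so its mean is $c$.

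If $\varphi$ is holomorphic on $H$, then so is
$$(A\varphi)(c)=\frac1l\sum_{z\in B(c)}\varphi(z).$$
Indeed, locally in $c$ the sum is the integral of $\varphi\,\partial_z\Pi/(2\pi i\,\Pi)$ over a fixed union of small circles.

Consider the Markov chain with $Y_0=c$ and with $Y_{k+1}$ drawn uniformly from $B(Y_k)$. It is a bounded martingale, so it converges almost surely to a limit $Y_\infty$ with $\mathbb EY_\infty=c$. From $\Pi(Y_{k+1},Y_k)=0$ we get $Y_\infty\in\operatorname{Fix}T$.

For $a\in\operatorname{Fix}T$ choose a polynomial $\varphi_a$ equal to $1$ at $a$ and to $0$ at the other fixed points. Then
$$h_a(c):=\mathbb P(Y_\infty=a)=\lim_{k\to\infty}\mathbb E\,\varphi_a(Y_k)=\lim_{k\to\infty}(A^k\varphi_a)(c).$$
The functions $A^k\varphi_a$ are holomorphic and uniformly bounded on $H$, so $h_a$ is holomorphic by Montel's theorem. Being real, it is constant. Thus $c=\mathbb EY_\infty=\sum_a a\,h_a(c)$ is constant on $H$, which is absurd. $\square$

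*Proof of (ii).* Let $H$ be the unbounded component. Since $K$ is not polar, $H\cup\{\infty\}$ has a Green function $\gamma$ with pole at infinity [17, Section 4.4]. This function is positive and harmonic on $H$, is bounded on bounded sets, and tends to $0$ at all boundary points outside a polar set. Also $\gamma(z)-\log|z|$ has a finite limit at infinity.

For large $c$ all predecessors of $c$ lie in $H$. By continuity the same holds for every $c\in H$. Define
$$\psi(c)=\min_j\gamma\big(\sigma_j(c)\big)-\gamma(c),\qquad \psi(\infty)=-\log\max_j|\kappa_j|.$$
This function is continuous on $H\cup\{\infty\}$. Off a finite set it is locally a minimum of harmonic functions. Isolated points are removable, so $\psi$ is superharmonic on $H\cup\{\infty\}$.

Since $\psi\ge-\gamma$ and $\psi(\infty)$ is finite, $\psi$ is bounded below. It also has non-negative lower limit at all boundary points outside a polar set. By the extended maximum principle [17, Theorem 3.6.9], these properties imply $\psi\ge0$.

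General position gives $\psi(\infty)\ne0$, so the strong minimum principle yields $\psi>0$ everywhere. A fixed point $p\in H$ is one of its own predecessors, and would therefore have $\psi(p)\le0$. $\square$

*Proof of (iii).* Some $\mu_j$ has modulus at most $1$. The corresponding $\kappa=\kappa_j$ satisfies $0<|\kappa|<1$. Let $L$ be the set of non-zero limits of sequences $\kappa^{k_i}\zeta_i$ with $\zeta_i\in K$ and $k_i\to\infty$. It is closed in $\mathbb C^*=\mathbb C\setminus\{0\}$, and it is non-empty because $K$ is unbounded.

Shifting $k_i$ shows that $\kappa L=L$. Replacing $\zeta_i$ by its successors shows that $\kappa_jL\subset L$ for all $j$. Hence
$$\Sigma=\{t\in\mathbb C^*:tL\subset L\}$$
is a closed semigroup containing $\kappa^{\pm1}$ and every $\kappa_j$. A closed subsemigroup of the compact group $\mathbb C^*/\kappa^{\mathbb Z}$ is a group, so $\Sigma$ is a group. It therefore contains each $\kappa_j/\bar\kappa_j$, one of which is an irrational rotation. Consequently $L$ contains arbitrarily large circles centred at $0$.

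Choose $\ell$ with $e^\ell=1/\kappa$. By the Puiseux expansion at infinity, on a half-plane $\operatorname{Re}s>s_0$ one predecessor of $e^s$ has the form $e^{b(s)}$, where $b$ is holomorphic and
$$b(s)=s+\ell+O(e^{-\varepsilon\operatorname{Re}s})$$
for some $\varepsilon>0$. Take $s_0$ so large that $\operatorname{Re}b(s)\ge\operatorname{Re}s+\frac12\operatorname{Re}\ell$. The errors along an orbit of $b$ are then geometrically summable. So $\phi_k(s)=b^{\circ k}(s)-k\ell$ converges uniformly to a holomorphic function $\phi$, and $\phi(s)-s\to0$ as $\operatorname{Re}s\to\infty$.

Suppose $\Omega$ has an unbounded component. For a fixed large $R$, it contains paths in $\{|z|\ge R\}$ running from the circle $|z|=R$ to points of arbitrarily large modulus. Lift such a path to the half-plane. If the path goes far enough, its image under $e^\phi$ crosses one of the circles in $L$. Thus there is an $s$ with $e^s\in\Omega$ and $e^{\phi(s)}\in L$.

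Let $\Delta$ be a small disc about $s$ with $e^\Delta\subset\Omega$. Taking predecessors repeatedly gives $e^{\phi_k(\Delta)}\subset\kappa^k\Omega$ for all $k$. Since $\phi$ is not constant, Rouché's theorem shows that these sets contain a fixed neighbourhood of $e^{\phi(s)}$ for all large $k$. That neighbourhood misses $\kappa^kK$ for all large $k$, contradicting $e^{\phi(s)}\in L$. $\square$

*Proof of Theorem 1.3(b).* For $p\in X$ and an integer $i\ge1$, let $E_{p,i}$ be the set of points from which no chain meets the disc $|z-p|<1/i$. This set is closed and invariant and omits $p$, so it is polar by (a). Let $E$ be the union of these countably many sets. From $z_0\notin E$ there are chains coming arbitrarily near $p$. It remains to find a chain converging to $p$ from each point near $p$.

The curve $Q(z,u)Q(u,z)=0$ is symmetric in $z$ and $u$ and passes through $(p,p)$. It therefore has a local branch
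$$z=p+t^r,\qquad u=p+\mu t^r+O(t^{r+1}),\qquad|\mu|\le1.$$
If $\mu\ne1$, then $|1+\mu|<2$. Passing from $z$ to $(z+u)/2$ then reduces the distance to $p$ by a fixed factor.

If $\mu=1$, then $u=z+at^{r+l}+\cdots$ with $a\ne0$ and $l\ge1$, because $\operatorname{Fix}T$ is finite. In the coordinate $t$, this branch and its transpose give the two steps
$$t\mapsto t\pm\frac a{2r}t^{l+1}+\cdots.$$
In the usual Fatou variable $W=-2r/(lat^l)$ these become $W\mapsto W\pm1+o(1)$ as $W\to\infty$. Starting from a large $W$, iterate the first step if $\operatorname{Re}W\ge0$ and the second otherwise. Then $W\to\infty$, so the chain converges to $p$. $\square$

## 3. Removing the exceptional set

Call $z$ a *branch point* if the $\tau_j$ cannot all be chosen holomorphic near $z$. Call $z$ *periodic* if a chain of positive length leads from $z$ to itself.

The first hypothesis below is the analogue of one used by Dinh, Kaufmann and Wu [8]. Controlling potentials through volume estimates is a familiar device in complex dynamics, see for example [10].

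**Proposition 3.1.** *Suppose that no $\kappa_j$ is zero and that*

(P1) *no branch point is periodic;*

(P2) *every point has a predecessor other than itself.*

*Then no non-empty compact invariant set is polar.*

*Proof.* Let $K$ be non-empty, compact and invariant. Let $\Delta$ be a closed disc containing all points within distance $1$ of $K$. We construct a probability measure on $K$ whose potential is bounded above.

The operator $\varphi\mapsto\frac1N\sum_j\varphi\circ\tau_j$ acts on $C(K)$, is positive and fixes the constants. So it has a stationary probability measure $\nu$. Put
$$V(c)=\int\log\frac1{|c-z|}\,d\nu(z).$$
Stationarity extends to this integrand by monotone convergence, and (2.1) gives
$$V(c)=-\frac1N\int\log|\Pi(z,c)|\,d\nu(z)=\chi+\frac1N\sum_jV\big(\sigma_j(c)\big),\tag{3.1}$$
where $\chi=-\frac1N\sum_j\log|\kappa_j|$.

For $t\ge0$ the set $E_t=\{V>t\}$ is an open subset of $\Delta$. By Jensen's inequality $e^{V(c)}\le\int|c-z|^{-1}d\nu(z)$, and the right side is integrable over $\Delta$. Hence
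$$\operatorname{area}E_t\le Ce^{-t}.\tag{3.2}$$

Next let $M=(N!)^{B}$, where $B$ is the number of branch points. We claim that for each $k$ there is a constant $C_k$ with
$$\operatorname{area}T^k(E)\le C_k(\operatorname{area}E)^{1/M}\quad\text{for all open }E\subset\Delta.\tag{3.3}$$
Near a point that is not a branch point the $\tau_j$ are Lipschitz, so $\operatorname{area}T(E)\le C\operatorname{area}E$ for sets $E$ near that point. Near a branch point $a$ they are holomorphic in $(z-a)^{1/r}$ with $r=N!$. For sets $E$ near $a$ this gives
$$\operatorname{area}T(E)\le C\int_E|z-a|^{2/r-2}\,dx\,dy\le C'(\operatorname{area}E)^{1/r}.$$
By (P1) a chain visits each branch point at most once. Composing the local estimates therefore gives the bound in (3.3) for the ends of those chains that stay near a given chain of length $k$. The set of chains of length $k$ starting in $\Delta$ is compact, so (3.3) follows.

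We now show that most backward chains leave $K$. By (P2) and compactness there is a $\delta>0$ such that each $c\in K$ has a predecessor $z$ with $|z-c|\ge\delta$. By the parallelogram law, one of the predecessors $z$ and $2c-z$ has squared modulus at least $|c|^2+\delta^2$. So there is a $k_0$ such that from each $c\in K$ some backward chain of length $k_0$ ends outside $K$. A backward chain that has left $K$ never returns.

It follows that, for $k=ik_0$, at most a proportion $q=(1-N^{-k_0})^i$ of the $N^k$ backward chains from any point end in $K$. Fix $i$ so that $qM<1$. The ends vary continuously with the initial point. By compactness there is thus an $\eta\in(0,1)$ such that, from any $c\in\Delta$, at most a proportion $q$ end within distance $\eta$ of $K$. At the remaining ends $V\le\log(1/\eta)$.

Put $C_0=k|\chi|+\log(1/\eta)$ and let $t\ge0$. Iterating (3.1) shows that, if $c\in\Delta$ and $V\le t$ at all $N^k$ ends, then $V(c)\le qt+C_0$. In other words,
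$$E_{qt+C_0}\subset T^k(E_t).$$
Let $t_j=C_0/(1-q)+q^{-j}$, so that $qt_{j+1}+C_0=t_j$. Applying (3.3) $j$ times and then (3.2), we obtain
$$\operatorname{area}E_{t_0}\le C^{\,j+1}\exp\big(-(qM)^{-j}\big),$$
with $C$ independent of $j$. The right side tends to $0$, so the open set $E_{t_0}$ is empty. Thus $\nu$ has finite energy, and $K$ is not polar. $\square$

We turn to the genericity of our hypotheses.

**Lemma 3.2.** *If the leading forms of $f$ and $g$ are coprime, then almost every linear change of coordinates puts the curves in general position at infinity.*

*Proof.* After a rotation the leading forms vanish in the complex directions $(\xi_i,1)$ and $(\eta_j,1)$. Up to a similarity, which does not affect the list $(\mu_j)$, a linear change amounts to using $x+sy$ as the complex coordinate, where $\operatorname{Im}s>0$. For all but finitely many $s$, the $\alpha_i$ and $\beta_j$ are finite and non-zero, and each $\mu_j$ has the form
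$$\mu(s)=\frac{(\xi+\bar s)(\eta+s)}{(\xi+s)(\eta+\bar s)}=1+\frac{(\xi-\eta)(s-\bar s)}{(\xi+s)(\eta+\bar s)}.$$
Here $\eta\notin\{\xi,\bar\xi\}$, because the forms are real and coprime.

The function $\kappa=(1+\mu)/2$ is real analytic on a connected domain. It therefore suffices to show that none of $\kappa$, $|\kappa|^2-1$ and $\operatorname{Im}\kappa^k$ $(k\ge1)$ vanishes identically.

For $s=a+ib$, with $a$ generic and $b\to0$,
$$\kappa=1+ib\Big(\frac1{\eta+a}-\frac1{\xi+a}\Big)+O(b^2).$$
The real part of the bracket is a rational function of $a$, and inspection of its poles shows that it is not identically zero. This deals with $\kappa$ and $\operatorname{Im}\kappa^k$.

If $\xi$ and $\eta$ are real, then $|\mu|=1$ and $\mu\neq1$, so $|\kappa|<1$. Otherwise $\mu$ tends to $0$ or $\infty$ at some point of the upper half-plane, and there $|\kappa|$ tends to $\frac12$ or $\infty$. $\square$

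**Lemma 3.3.** *If $mn\ge2$, then almost every pair $(f,g)$ of degrees $m,n$ is in general position at infinity and satisfies (P1) and (P2).*

*Proof.* Linear changes of coordinates act by linear automorphisms on the space of pairs. So general position holds almost everywhere, by Lemma 3.2 and Fubini's theorem.

For the rest, discard a proper algebraic set so that the $\alpha_i$ are distinct, the $\beta_j$ are distinct, and no $\kappa_j$ is $0$ or $1$. Let $D(z)$ be the product of
$$\operatorname{Disc}_wF(z,w)\cdot\operatorname{Res}_w\big(F(z,w),\operatorname{Disc}_uG(u,w)\big)$$
and the same expression with $F$ and $G$ interchanged. Every branch point is a zero of $D$. The degrees of $D(z)$ and $\Pi(z,z)$ are the same for all the pairs under consideration.

Let $\Pi_k(z,c)=\prod(c-z_k)$, the product being over the $N^k$ chains of length $k$ from $z$. This is an iterated resultant, and hence a polynomial. By the theorem on symmetric functions,
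$$J_0=\prod_{\Pi(c,c)=0}(\partial_z^2\Pi)(c,c),\qquad J_k=\prod_{D(z)=0}\Pi_k(z,z)\quad(k\ge1)$$
are rational functions of the coefficients of $f$ and $g$.

If all $J_k$ with $k\ge1$ are non-zero, then (P1) holds. If $J_0\ne0$, then no point occurs more than twice among its own $N\ge4$ predecessors, so (P2) holds. It is enough to show that no $J_k$ vanishes identically.

Take two distinct, non-perpendicular lines $L_1,L_2$ through $0$, and points $a\in L_1$, $b\in L_2$ of modulus $1$. Let $f=0$ consist of $m$ distinct lines through $a$, within angle $\varepsilon$ of $L_1$. Let $g=0$ consist of $n$ distinct lines through $b$, within angle $\varepsilon$ of $L_2$.

The zeros of $D$ lie among $a$, $b$, the reflections of $b$ in the lines of $f$, and the reflections of $a$ in the lines of $g$. Their moduli tend to $1$ as $\varepsilon\to0$. The $\tau_j$ are affine maps tending to linear strict contractions, so the points of period $k$ tend to $0$. Hence $J_k\ne0$ for small $\varepsilon$.

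Finally, the fixed points are the $mn$ distinct crossings of a line of $f$ with a line of $g$. Each is fixed by exactly two of the affine maps, so $J_0\ne0$. $\square$

## 4. Global convergence of the randomised algorithm

We treat (1.3) and (1.5) together. Let the law of $\lambda_k$ have compact support $\Lambda\subset(0,1)$, possibly $\{\frac12\}$. A sequence obeying (1.5), with any routes and any $\lambda_k\in\Lambda$, will be called *admissible*.

**Proposition 4.1.** *Suppose that no $\mu_j$ equals $1$, and that $X$ is non-empty and consists of simple intersection points. Suppose also that from every point there are admissible sequences coming arbitrarily near $X$. Then the conclusions of Theorem 1.2 hold for (1.5).*

*Proof.* Write $d(z)=\operatorname{dist}(z,X)$, and let $\mathcal P$ be the transition operator of the iteration. We need two estimates:

(i) there are $q<1$, $b>0$ and a compact set $A=\{\delta\le d\le R\}$, with $\delta>0$, such that $\mathcal Pd\le qd+b\mathbf 1_A$;

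(ii) $\sum_{k\ge0}\mathcal P^k\mathbf 1_A\le Cd$ for some constant $C$.

*Proof of (i).* Let $z$ be near $p\in X$. Since $\bar p$ is a simple root of $F(p,\cdot)$ and of $G(p,\cdot)$, exactly two routes have both $z'$ and $z''$ near $p$. There is one for each order, and they use the local Schwarzian reflections of [15]. By implicit differentiation they satisfy
$$z''-p=e^{\pm2i\theta}(z-p)+O(|z-p|^2),$$
where $\theta\in(0,\pi)$ is the angle between the curves. Note that $\max_{\lambda\in\Lambda}|1-\lambda+\lambda e^{\pm2i\theta}|<1$.

The weights (1.2) of these two routes are at least a positive multiple of $d(z)^{-2}$, while all other weights are bounded. So the other routes have total probability $O(d(z)^2)$, and they lead to a bounded set. Hence $\mathcal Pd\le qd$ near $X$, for some $q<1$.

As $z\to\infty$ the ratios $z''/z$ tend to the $\mu_j$. The probabilities of the routes tend to $|\mu_j-1|^{-2}/Z$, where $Z=\sum_j|\mu_j-1|^{-2}$. Now
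$$|1-\lambda+\lambda\mu|^2=1+\lambda(|\mu|^2-1)-\lambda(1-\lambda)|\mu-1|^2.$$
Moreover
$$\sum_j\frac{|\mu_j|^2-1}{|\mu_j-1|^2}=0,$$
since replacing $\mu$ by $1/\mu$ changes the sign of a term. Therefore, for $z_0=z$,
$$\frac{\mathbb E|z_1|^2}{|z|^2}\longrightarrow1-\frac NZ\,\mathbb E\big[\lambda_0(1-\lambda_0)\big]<1.$$
By the Cauchy-Schwarz inequality, after increasing $q<1$ if necessary, $\mathcal Pd\le qd$ near infinity. As $\mathcal Pd$ is bounded on compact sets, (i) follows.

The same three cases also give
$$\mathbb E|z_1-z_0|\le C\,d(z_0)\qquad\text{for all }z_0.\tag{4.1}$$

*Proof of (ii).* By (i), the process $d(z_k)$ stopped at the first visit to $A$ is a non-negative supermartingale. So
$$\mathbb P(\text{the iterates ever visit }A)\le d(z_0)/\delta.\tag{4.2}$$

Given $z\in A$, take an admissible sequence from $z$ to the open set $\{d<\delta/2\}$, cut off at its first entry. Its earlier terms lie outside $X$. If we move the starting point and the $\lambda_k$ slightly, nearby routes still lead into that open set, and their probabilities are bounded below.

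By compactness of $A$, there are therefore $k_1$ and $\eta>0$ such that, from any point of $A$, the iterates enter $\{d<\delta/2\}$ within $k_1$ steps with probability at least $2\eta$. By (4.2), with probability at least $\eta$ they make no visit to $A$ after time $k_1$. By the strong Markov property, the expected number of visits to $A$ from any point of $A$ is at most $(k_1+1)/\eta$. Combining this with (4.2) proves (ii).

To finish, put $W=\sum_{k\ge0}\mathcal P^kd$. Applying $\mathcal P^k$ to (i), summing, and using (ii), we find $d\le W\le C_1d$ for some $C_1>1$. Then
$$\mathcal PW=W-d\le\rho W,\qquad\rho=1-1/C_1.$$
So $W$ is a global Lyapunov function, and $\mathbb E\,d(z_k)\le C_1\rho^kd(z_0)$. By (4.1),
$$\sum_{j\ge k}\mathbb E|z_{j+1}-z_j|\le C_2\rho^kd(z_0).$$
Hence the iterates converge almost surely, their limit lies in $X$, and (1.4) holds. $\square$

For two non-parallel lines every step is a contraction towards their crossing, so both remaining theorems are immediate. We may assume $mn\ge2$.

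*Proof of Theorem 1.2.* Let $(f,g)$ have the properties in Lemma 3.3, and let all its real intersection points be simple. This last condition also holds almost everywhere, by Sard's theorem applied to the constant terms. It suffices to show that the assertion of the theorem holds on a neighbourhood of each such pair, since we may then take $\mathcal U$ to be the union of these neighbourhoods.

No $\mu_j$ equals $1$, so the leading forms are coprime. The common zeros of all nearby pairs thus lie in a fixed disc. If $X=\emptyset$, nearby pairs have no real intersection either, and there is nothing to prove.

Suppose $X\ne\emptyset$. For any $z_0$, the closure of the set of points on chains from $z_0$ is invariant. By Proposition 3.1 it is not a compact polar set, so by Theorem 1.3(a) it contains $X$. Hence Proposition 4.1 applies to $(f,g)$.

Under a small change of coefficients the points of $X$ move continuously and remain simple, and no new ones appear. The constants in estimate (i) can be chosen uniformly. Each of the finitely many chains used for estimate (ii) persists under small changes of both the starting point and the coefficients. So the proof of Proposition 4.1 applies to all nearby pairs. $\square$

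*Proof of Theorem 1.4.* By Lemma 3.2 we may assume general position at infinity.

We first show that from every $z$ some route has $z''\ne z$. Suppose not, and let $F(z,w)=0$. Then $z$ is the only root of $G(\cdot,w)$. In particular $G(z,w)=0$, and the routes in the other order show that $z$ is also the only root of $F(\cdot,w)$.

If $m,n\ge2$, then $F_z=G_z=0$ at $(z,w)$. If $m>n=1$, then $F_z=0$ there. In that case also $F_w=0$, because every root of $F(z,\cdot)$ equals the unique root of $G(z,\cdot)$. The case $n>m=1$ is symmetric. In each case $(z,w)$ is a common zero that is not simple, contrary to hypothesis.

Now let $K$ be the closure of the set of points on admissible sequences from $z_0$. It is invariant because $\frac12\in\Lambda$. Since $\Lambda$ contains an interval, $K$ contains a line segment and so is not polar. Theorem 1.3(a) gives $X\subset K$, and Proposition 4.1 completes the proof. $\square$

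**Remark 4.2.** In these theorems the probability of taking a route other than the two local ones is $O(d(z_k))$, and this has summable expectation. By the Borel-Cantelli lemma, almost surely all but finitely many steps are steps of the local scheme of [15], in one order or the other.

## 5. Other approaches to the problem

Theorem 1.2 has no counterpart for the usual nearest point reflections, however their order is chosen. Let $g=y$, and let $f=0$ consist of the line $x=100$ and the circles of radius $1/10$ about $(0,\pm1)$. In either order, a Euclidean step sends $(x,y)$ to $(a,y-b)$, where $(a,b)$ is a nearest point of $f=0$. So the box $|x|\le1$, $|y|\le2$ is mapped into the box $|x|\le0.1$, $|y|\le1.1$.

This trap and the crossing near $(100,0)$ both survive small changes of the coefficients. The Euclidean algorithm thus fails, from an open set of starting points, for an open set of pairs of degrees $5$ and $1$. The mechanism is that of the hyperplane and doubleton studied in [1].

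Other modifications of the algorithm give different guarantees. The damped splitting of Li and Pong [13] converges, under suitable hypotheses, to stationary points, which need not be feasible. Collard and Lindstrom [6] obtain local quadratic convergence of an extrapolated method for a curve and a line. Both orders of reflection already occur in the cyclic scheme of Borwein and Tam [5], and a randomised Douglas-Rachford method for linear systems is analysed in [11]. Closest in spirit to Theorem 1.2 is Sumi's theorem [18] that Newton's method with random complex relaxation almost surely finds a root of a polynomial in one complex variable.

Theorem 1.3 also has relatives in complex dynamics. It resembles the classical fact that non-exceptional backward orbits of a rational map of degree at least two accumulate at every repelling fixed point. For correspondences close to a constant one, Hemmingsson [12] shows that every finite point can be steered to a fixed point. Dinh, Kaufmann and Wu [8] prove equidistribution for correspondences of equal degrees that are not weakly modular. Their hypothesis fails for $T$, since all its branches and inverse branches fix infinity.

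## 6. Examples

**6.1. Ellipse and line.** Consider $f=x^2+(y/8)^2-1$ and $g=y-6x$, the pair for which attracting periodic points are displayed in [15, Section 4.2]. We show that the conclusions of Theorem 1.2 hold for it, with no change of coordinates and with the factor exactly $\frac12$.

The $\alpha_i$ are $-9/7$ and $-7/9$, and $\beta_1=-\omega$ where $\omega=(35+12i)/37$. So the $\kappa_j$ are
$$\frac{287\pm54i}{259},\qquad\frac{289\pm42i}{333}.$$
None has modulus $0$ or $1$. The only roots of unity in $\mathbb Q(i)$ are $\pm1$ and $\pm i$, so no $\kappa_j/\bar\kappa_j$ is a root of unity. The curves are therefore in general position at infinity.

The two roots of $F(z,\cdot)$ have sum $-\frac{130}{63}z$. Hence the two successors of $z$ obtained by reflecting first in the ellipse have mean $\frac12\big(1+\frac{65}{63}\bar\omega\big)z$. Since
$$\frac14\Big|1+\frac{65}{63}\bar\omega\Big|^2=\frac14\Big(1+\frac{4225}{3969}+\frac{650}{333}\Big)>1,$$
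every $z\ne0$ has a successor of larger modulus. So does $0$, as $F(0,0)\ne0$. There is thus no non-empty compact invariant set.

By Theorem 1.3(a), chains from any starting point come arbitrarily near both intersection points. These points are simple, so Proposition 4.1 applies.

**6.2. An exceptional pair.** Take the ellipse of Example 1.1 and the line $x=0$, which meet at $\pm i$. The only routes from the focus $1$ are
$$1\to3\to-3\qquad\text{and}\qquad1\to-1\to-3.$$
So $T(1)=\{-1\}$, and likewise $T(-1)=\{1\}$. Started at a focus, (1.3) cycles for ever. Some restriction on the pair is therefore necessary in Theorem 1.2. This pair does satisfy the hypotheses of Theorem 1.4.

## 7. Conclusion

For generic intersecting algebraic curves of any degrees, the set-valued Schwarzian Douglas-Rachford operator has no closed trap that avoids a solution. A simple random choice among its values then converges from every starting point. This gives a precise form to the robustness suggested in [15]. The proof uses both features of the method: averaging makes the backward iteration a martingale, and composing two Schwarzian reflections makes it holomorphic.

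Our constants come from compactness, so the results give no bound on running time in terms of the degrees. We do not know whether such a bound holds for typical curves, or whether a single order of reflection would suffice.
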